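# Upright Path Following of Underactuated AUVs: Sharp Roll-Rate Bounds for Singularity-free References

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a singularity-free attitude reference must be able to roll in order to stay upright. We consider a commanded direction of travel whose turn rate is bounded and whose flight-path angle is at most $\bar\gamma\le 90^\circ$ in magnitude. The bank angle is required to vanish whenever the command is horizontal. The smallest sufficient ratio of maximum roll rate to maximum turn rate is $\tan\bar\gamma$ for continuous laws, $\min\{\tan\bar\gamma,2\sqrt2\}$ for arbitrary causal laws, and $\sin\bar\gamma$ when the command is known in advance. More generally, for every ratio, slope limit and preview time, we find the smallest worst-case bank angle at horizontal instants and construct a law that attains it. The results are kinematic. For axisymmetric vehicles that track their references exactly, the laws change neither the positions nor the magnitude of the sideslip.

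## 1. Introduction

A guidance law for an underactuated autonomous underwater vehicle (AUV) prescribes a direction of travel. This fixes two of the three degrees of freedom of the attitude. The third, the rotation about the velocity, does not enter the path-following error. It matters nonetheless, since seafloor sensors must point downward and the vehicle is ballasted to float upright.

Two choices of this rotation are common. In the *Euler-angle* approach, the guidance law commands pitch and yaw, and roll is neglected or left to passive stability (Matouš et al., 2022a; Fossen and Aguiar, 2024; Coates and Fossen, 2025). This description is singular at the vertical. In the *minimum-norm* approach of Matouš et al. (2022b), a null-space-based behavioral (NSB) formation algorithm supplies the direction, and the reference is integrated from the smallest angular velocity compatible with it. The singularity disappears, but nothing ties the reference to gravity. Up to a sideslip term, it is the parallel frame of Bishop (1975), and on the spiral of Matouš et al. (2022b) that frame rolls by about $86^\circ$ per turn (see Section 6).

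This paper asks how much roll rate it takes for a reference to be both singularity-free and upright. We bound the roll rate by $L$ times the largest turn rate of the command, limit the flight-path angle to $\bar\gamma$, and measure the bank angle at the instants when the command is horizontal. The smallest ratio that keeps this angle at zero for all commands is as follows.

| Class of roll laws | Smallest $L$ | Value for $\bar\gamma=90^\circ$ |
|---|---|---|
| Continuous, with any preview | $\tan\bar\gamma$ | none suffices |
| Causal | $\min\{\tan\bar\gamma,2\sqrt2\}$ | $2\sqrt2$ |
| Full preview | $\sin\bar\gamma$ | $1$ |

Holding the bank angle at zero is thus an optimal causal law exactly up to the slope $\arccos(1/3)\approx70.5^\circ$. Beyond that slope, a relay does better. Our main result, Theorem 3, gives the optimal worst-case bank angle for every $L$, every $\bar\gamma$ and every preview time.

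Related frames have been studied in geometric design. Farouki and Moon (2018) minimize twist between prescribed end frames, and Mossman et al. (2023) trade twist numerically against alignment with fixed vectors. These works frame a given curve, whereas we need a guarantee over all commands. The failure of continuous laws is in the spirit of the topological obstruction of Bhat and Bernstein (2000).

Mathematically, the closest earlier work is the *lady in the lake* game (Breakwell, 1977; Başar and Olsder, 1982; Von Moll and Pachter, 2024). Our causal case turns out to be a spherical counterpart of that game, and we borrow its barrier argument and two-phase escape strategy. That game has no preview and ends at the first landing. Here, the command may return to the horizontal any number of times, and small deficits can accumulate. This gives a second obstruction, and we prove that there is no third. Preview is handled through a predicted state, as in Artstein (1982).

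The paper proceeds as follows. Section 2 presents the model, and Section 3 states the problem. Section 4 constructs the roll laws, and Section 5 proves their optimality. Section 6 gives examples, and Section 7 concludes.

## 2. The AUV Model

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis, with $\mathbf e_3$ pointing down. Let $\mathbf S(\cdot)$ be the cross-product matrix and $\mathbf E(x)$ the rotation by $x$ about $\mathbf e_1$. We write $|x|_\circ\in[0,\pi]$ for the distance from $x$ to $2\pi\mathbb Z$.

A vehicle has position $\mathbf p$, attitude $\mathbf R\in SO(3)$, linear velocity $\mathbf v=(u,v,w)$ and angular velocity $\boldsymbol\omega=(p,q,r)$. The subscript $r$ marks velocities relative to a constant ocean current. The kinematics and the unactuated dynamics are (Matouš et al., 2022b)

$$
\begin{aligned}
\dot{\mathbf p}&=\mathbf R\mathbf v,\qquad \dot{\mathbf R}=\mathbf R\mathbf S(\boldsymbol\omega),\\
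\dot v_r&=X_v(u_r)r+Y_v(u_r)v_r+Z_v(p)w_r,\\
\dot w_r&=X_w(u_r)q+Y_w(u_r)w_r+Z_w(p)v_r .
\end{aligned}\tag{1}
$$

The NSB algorithm gives each vehicle a desired inertial velocity $\boldsymbol\upsilon$. It depends on the states of the vehicles only through their positions and the quantities $v^2+w^2$. With $\mathbf n=\boldsymbol\upsilon/\|\boldsymbol\upsilon\|$ and $\bar{\mathbf v}=\mathbf v/\|\mathbf v\|$, the nominal references satisfy

$$
u_d=\sqrt{\|\boldsymbol\upsilon\|^2-v^2-w^2},\qquad \mathbf R_d\bar{\mathbf v}=\mathbf n. \tag{2}
$$

*Exact tracking* means $u=u_d$ and $\mathbf R=\mathbf R_d$. It implies $\dot{\mathbf p}=\boldsymbol\upsilon$.

**Assumption 1.** The signals $\mathbf v$ and $\mathbf R_d$ are locally Lipschitz, and $u>0$.

Let $\beta<\pi/2$ be the sideslip angle, that is, the angle between $\mathbf e_1$ and $\bar{\mathbf v}$. Let $\mathbf Q(\bar{\mathbf v})$ be the rotation by $\beta$ that takes $\mathbf e_1$ to $\bar{\mathbf v}$. We define the *velocity frame* $\mathbf W=\mathbf R_d\mathbf Q(\bar{\mathbf v})$, so that the second equation in (2) reads $\mathbf W\mathbf e_1=\mathbf n$. Unless $\mathbf n$ is vertical, we can write

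$$
\mathbf W=\mathbf R_z(\psi)\mathbf R_y(\gamma)\mathbf E(\mu),
$$

where $\psi$ is the course, $\gamma=-\arcsin(\mathbf e_3^{\rm T}\mathbf n)$ is the flight-path angle, and $\mu$ is the *bank angle*.

An instant with $\gamma=0$ is called *level*. At such an instant, the third axis of $\mathbf W$ makes the angle $|\mu|_\circ$ with $\mathbf e_3$. The corresponding angle for $\mathbf R_d$ differs from it by at most $\beta$.

**Assumption 2.** The direction $\mathbf n$ is Lipschitz with constant $\Omega>0$, and $|\gamma|\le\bar\gamma$ for some $\bar\gamma\in(0,\pi/2]$. The reference starts level and upright, with $\mathbf W(0)=\mathbf I$.

*Remark.* On a path of curvature at most $\kappa$, traversed at speed at most $U$, one may take $\Omega=\kappa U$. The switching avoidance tasks of the NSB algorithm need a rate limiter to meet this bound. From now on, we measure time in units of $1/\Omega$, so that $\|\dot{\mathbf n}\|\le1$.

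Let $\mathbf W_0$ be the parallel frame, defined by $\dot{\mathbf W}_0=\mathbf S(\mathbf n\times\dot{\mathbf n})\mathbf W_0$ and $\mathbf W_0(0)=\mathbf I$. Since $\mathbf W_0\mathbf e_1=\mathbf n$, the attitude references that satisfy (2) are precisely

$$
\mathbf R_d=\mathbf W_0\,\mathbf E(\varphi)\,\mathbf Q(\bar{\mathbf v})^{\rm T},\qquad\varphi(0)=0. \tag{3}
$$

This formula has no singularity, and $\dot\varphi$ is the roll rate of $\mathbf W$. Away from the vertical, put $b=\dot\psi\cos\gamma$. The Euler-angle kinematics then give

$$
\dot\mu=\dot\varphi+d,\qquad d=b\tan\gamma,\qquad \dot\gamma^2+b^2\le1. \tag{4}
$$

The *drift* $h$ over an interval with nonvertical endpoints is the change in the bank angle of $\mathbf W_0$. It is defined modulo $2\pi$. If $\mathbf n$ avoids the vertical throughout the interval, we use the real value $h=\int d\,{\rm d}t$.

Differentiating (2) determines the part of the reference angular velocity orthogonal to $\bar{\mathbf v}$. Comparing roll rates in $\mathbf W=\mathbf R_d\mathbf Q$ determines the rest:

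$$
\boldsymbol\omega_d=\mathbf R_d^{\rm T}(\mathbf n\times\dot{\mathbf n})-\bar{\mathbf v}\times\dot{\bar{\mathbf v}}+(\dot\varphi-p_Q)\bar{\mathbf v},\qquad
p_Q=-\frac{\mathbf e_1^{\rm T}(\bar{\mathbf v}\times\dot{\bar{\mathbf v}})}{1+\cos\beta}, \tag{5}
$$

where $p_Q$ is the roll rate of $\mathbf Q$. The minimum-norm reference omits the last term, so it has $\dot\varphi=p_Q$. Its bank angle therefore changes by

$$
h+\int p_Q\,{\rm d}t,\qquad\text{where}\quad |p_Q|\le\tan(\beta/2)\,\|\dot{\bar{\mathbf v}}\|. \tag{6}
$$

## 3. Upright Path Following

A *command* is a 1-Lipschitz curve $\mathbf n:[0,\infty)\to S^2$ with $\mathbf n(0)=\mathbf e_1$ and $|\gamma|\le\bar\gamma$. A *roll law of ratio* $L>0$ assigns to every command an $L$-Lipschitz function $\varphi$ with $\varphi(0)=0$. The law may use arbitrary memory and logic.

A law has *preview* $\tau\in[0,\infty]$ if, for every $t$, the restriction of $\varphi$ to $[0,t]$ depends only on the restriction of $\mathbf n$ to $[0,t+\tau]$. In our units, $\tau$ is the largest angle through which the command can turn within the preview window. A law is *causal* if $\tau=0$.

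A law is *continuous* if $\dot{\mathbf n}_k\to\dot{\mathbf n}$ in $L^1_{\rm loc}$ implies $\varphi_k\to\varphi$ locally uniformly. By Grönwall's inequality, this covers every law generated by differential equations that are Lipschitz in their state and in $(\mathbf n,\dot{\mathbf n})$.

We say that a law has *margin* $\delta\in[0,\pi]$ if

$$
|\mu(t)|_\circ\le\pi-\delta\quad\text{for every command and every level instant } t. \tag{7}
$$

The goal is to maximize the margin. A law with margin $\pi$ is called *upright*.

## 4. Control System

In this section, we present three roll laws. We then show how they combine with the formation algorithm.

### 4.1 Zero-bank law

If $L\ge\tan\bar\gamma$, the choice $\dot\varphi=-d$ has ratio $L$ and keeps $\mu\equiv0$. It is causal and continuous. It therefore remains to treat the case

$$
L<\tan\bar\gamma, \tag{8}
$$

where $\tan(\pi/2)=\infty$.

### 4.2 Relay law

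The relay rolls at full rate toward the upright attitude:

$$
\dot\varphi\in-L\,{\rm Sgn}\big(\mathbf e_3^{\rm T}\mathbf W_0(t)\mathbf E(\varphi)\mathbf e_2\big), \tag{9}
$$

where ${\rm Sgn}(0)=[-1,1]$. The argument equals $\cos\gamma\sin\mu$ and is continuous in $(t,\varphi)$, also at the vertical.

Solutions of (9) need not be unique, so we select the greatest one. The right-hand side is bounded and upper semicontinuous, with nonempty compact convex values. For such inclusions, the solutions from a given initial point exist for all later times and form a compact set under locally uniform convergence (Filippov, 1988, §7). The pointwise maximum of two solutions is a solution. The successive maxima of a countable dense family therefore converge to a greatest solution, which we call the *relay solution*.

Every solution on a bounded interval can be continued, so the relay solution depends causally on $\mathbf n$. The *relay law* is the relay solution with $\varphi(0)=0$.

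### 4.3 Preview law

Set $\varphi=0$ for negative times. For $0\le a<\infty$, define the *predicted bank angle*

$$
\hat\mu_a(t)=\mu(t)-\varphi(t)+\varphi(t-a). \tag{10}
$$

This is the bank angle of $\mathbf W_0(t)\mathbf E(\varphi(t-a))$, the frame that would result if rolling stopped at time $t-a$.

Fix a finite horizon $\ell>0$. An *excursion* is a maximal open interval $(s,s')$ on which $\gamma\ne0$. It is *short* if $s'-s\le\ell$ and *long* otherwise. To *cancel* an angle over an interval of length $\lambda$ means to take its representative $x\in(-\pi,\pi]$ and apply the constant rate $-x/\lambda$, clipped to $[-L,L]$. The law consists of three rules.

1. At level instants, $\dot\varphi=0$.
2. On a short excursion, cancel the drift of that excursion.
3. On a long excursion, let $t\mapsto\varphi(t-\ell)$ be the relay solution of (9) for $s+\ell\le t\le s'$, started from the value $\varphi(s)$. If $s'<\infty$, cancel $\hat\mu_\ell(s')$ over $[s'-\ell,s']$.

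A bounded interval meets only finitely many long excursions, so these rules define $\varphi$ recursively. They determine $\varphi(t)$ from the command on $[0,t+\ell]$. The law thus has ratio $L$ and preview $\ell$.

*Remark.* Averaging $\varphi$ over the preceding $\varepsilon$ time units makes its rate Lipschitz. This preserves the ratio and the preview, and changes the bank angle by at most $L\varepsilon/2$.

### 4.4 Orientation references

Each law is turned into an attitude reference by (3) and (5). Since (2) holds for every $\varphi$, exact tracking still gives $\dot{\mathbf p}=\boldsymbol\upsilon$. For a general hull, rolling can affect the command through the sway and heave velocities. For an axisymmetric hull, it does not.

**Proposition 1.** *Suppose that $X_w=-X_v$, $Y_w=Y_v$ and $Z_v(p)=-Z_w(p)=p$. Consider a solution of (1), (2) for the fleet, with exact tracking. If the angle $\varphi$ of each vehicle is replaced by any locally Lipschitz function with the same initial value, there is a corresponding solution with exact tracking and the same $\mathbf p$, $u$, $v^2+w^2$ and $\boldsymbol\upsilon$.*

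**Proof.** With $\zeta=v_r+{\rm i}w_r$, the unactuated dynamics become

$$
\dot\zeta=-{\rm i}X_v(u_r)(q+{\rm i}r)+\big(Y_v(u_r)-{\rm i}p\big)\zeta .
$$

Let $\rho$ be the change in $\varphi$. Replace $\mathbf R$, $\mathbf v$ and $\boldsymbol\omega$ by $\mathbf R\mathbf E(\rho)$, $\mathbf E(-\rho)\mathbf v$ and $\mathbf E(-\rho)\boldsymbol\omega+\dot\rho\,\mathbf e_1$. This multiplies $\zeta$ and $q+{\rm i}r$ by $e^{-{\rm i}\rho}$ and adds $\dot\rho$ to $p$, so (1) is preserved. The quantities $\mathbf R\mathbf v$, $u$ and $v^2+w^2$ are unchanged, and hence so are $\boldsymbol\upsilon$ and (2). Finally, $\mathbf Q(\mathbf E(-\rho)\bar{\mathbf v})=\mathbf E(-\rho)\mathbf Q(\bar{\mathbf v})\mathbf E(\rho)$, so the new velocity frame is $\mathbf W\mathbf E(\rho)$. ∎

## 5. Closed-Loop Analysis

Throughout this section, Assumptions 1 and 2 hold. For $m>0$, let $\gamma_m=\arctan m$ and

$$
G_m(\gamma)=\int_0^{\min\{|\gamma|,\gamma_m\}}\sqrt{m^2-\tan^2 s}\;{\rm d}s,\qquad
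\bar G_m=G_m(\gamma_m)=\frac\pi2\Big(\sqrt{1+m^2}-1\Big). \tag{11}
$$

The value of $\bar G_m$ follows from the substitution $x=\tan s$. While $|\gamma|\le\gamma_m$, equation (4) and the Cauchy–Schwarz inequality give, almost everywhere,

$$
|d|+\Big|\frac{\rm d}{{\rm d}t}G_m(\gamma)\Big|\le m. \tag{12}
$$

Equality holds on an *$m$-arc*. By this we mean a motion in which $\gamma$ is strictly monotone within $[0,\gamma_m]$, with $|b|=\tan\gamma/m$ and $|\dot\gamma|=\sqrt{1-b^2}$. An $m$-arc between $0$ and $\gamma$ takes the finite time

$$
T_m(\gamma)=\int_0^\gamma\frac{m\,{\rm d}s}{\sqrt{m^2-\tan^2s}}=\sin\gamma_m\,\arcsin\frac{\sin\gamma}{\sin\gamma_m}. \tag{13}
$$

### 5.1 Continuous laws

**Theorem 1.** *Let (8) hold, and consider a continuous law of ratio $L$ with any preview. For every $T\ge0$, there is a command for which $|\mu|_\circ=\pi$ at the end of a straight, level run of duration $T$.*

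**Proof.** Fix $\gamma_1\in(\gamma_L,\bar\gamma)$. Let $\mathbf n_\lambda$ increase $\gamma$ to $\gamma_1$ at unit rate, circle with $b=1$ for a time $\lambda$, decrease $\gamma$ to zero at unit rate, and then remain constant. The derivative of $\mathbf n_\lambda$ depends continuously on $\lambda$ in $L^1_{\rm loc}$. At $t_\lambda=2\gamma_1+\lambda+T$, equation (4) gives

$$
\mu(t_\lambda)=\lambda\tan\gamma_1+\varphi_\lambda(t_\lambda)\ge(\tan\gamma_1-L)\lambda-L(2\gamma_1+T).
$$

The left-hand side is continuous in $\lambda$ and tends to infinity. It must therefore pass through an odd multiple of $\pi$. ∎

### 5.2 Causal laws

We need one estimate for the relay and one for an adverse command.

**Lemma 1.** *Let $\varphi$ be a relay solution, and let $|\gamma|<\gamma_L$ on an interval $(s,t)$ of its domain. Then $|\mu|_\circ$ is nonincreasing on $[s,t]$, and*

$$
|\mu(t)|_\circ\le\max\big\{0,\ |\mu(s)|_\circ-G_L(\gamma(s))+G_L(\gamma(t))\big\}. \tag{14}
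$$

**Proof.** Suppose that $|\mu(t')|_\circ=\pi$ for some $t'\in(s,t)$. Since $|d|<L$ near $t'$, continuing with $\dot\varphi=L$ makes $\sin\mu$ negative and solves (9) for a short time. No solution grows faster, so the relay solution takes this continuation. Every such $t'$ is thus followed by an interval on which $|\mu|_\circ<\pi$, and there are only countably many of them.

Where $0<|\mu|_\circ<\pi$, we obtain from (4), (9) and (12)

$$
\frac{\rm d}{{\rm d}t}|\mu|_\circ\le|d|-L\le-\Big|\frac{\rm d}{{\rm d}t}G_L(\gamma)\Big|.
$$

The derivative of the Lipschitz function $|\mu|_\circ$ vanishes almost everywhere on its zero set. This proves monotonicity. If $|\mu(t)|_\circ>0$, the displayed inequality holds almost everywhere on $[s,t]$, and integration gives (14). ∎

**Lemma 2.** *Let (8) hold. Fix a law of ratio $L$ with preview $\tau<\infty$, write $\hat\mu=\hat\mu_\tau$, and let $\varepsilon>0$.*

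*(a) Some command has an instant with $\gamma=\gamma_L$ and $|\hat\mu|_\circ\ge\pi-\varepsilon$.*

*(b) Suppose that a command has $\gamma(t_1)=\gamma_1$, and let $0\le\gamma_0\le\gamma_1\le\gamma_L$. The command can be changed after $t_1$ so that, at some $t_2\ge t_1$, we have $\gamma(t_2)=\gamma_0$ and*

$$
|\hat\mu(t_2)|_\circ\ge|\hat\mu(t_1)|_\circ-G_L(\gamma_1)+G_L(\gamma_0)-\varepsilon. \tag{15}
$$

**Proof.** By (10), $\hat\mu(t)$ depends only on the command up to time $t$. We may therefore choose the command piece by piece in response to $\hat\mu$. Moreover, $|\dot{\hat\mu}-d|\le L$.

For (a), move to an angle $\gamma'\in(\gamma_L,\bar\gamma)$ with $L(\gamma'-\gamma_L)\le\varepsilon$, and circle with $b=1$. Then $\dot{\hat\mu}\ge\tan\gamma'-L>0$, so $|\hat\mu|_\circ$ reaches $\pi$. At that instant, decrease $\gamma$ to $\gamma_L$ at unit rate with $b=0$.

For (b), choose a real lift $x=\hat\mu-\pi$ with $|x(t_1)|=\pi-|\hat\mu(t_1)|_\circ$. Follow an $L$-arc from $\gamma_1$ to $\gamma_0$, divided into finitely many steps of duration at most $\varepsilon/(2L)$. At the start of each step, choose the sign of $b$ opposite to that of $x$, and keep it during the step.

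If $x$ has no zero during a step, equality in (12) gives

$$
\frac{\rm d}{{\rm d}t}|x|\le L-|d|=-\frac{\rm d}{{\rm d}t}G_L(\gamma),
$$

so $|x|+G_L(\gamma)$ does not increase. If $x$ has a zero, the step ends with $|x|\le\varepsilon$, because $|\dot x|\le2L$. By induction,

$$
|x|+G_L(\gamma)\le|x(t_1)|+G_L(\gamma_1)+\varepsilon
$$

at the end of every step. Since $|\hat\mu|_\circ\ge\pi-|x|$, this gives (15). ∎

The relay law is optimal at all flight-path angles simultaneously.

**Theorem 2.** *Let (8) hold, and define*

$$
\Phi(\gamma)=\max\{0,\ \pi-\bar G_L+G_L(\gamma)\}.
$$

*The relay law satisfies $|\mu|_\circ\le\Phi(\gamma)$ for every command at every nonvertical instant. Conversely, let $|\gamma_0|\le\bar\gamma$ and $|\gamma_0|<\pi/2$. For every causal law of ratio $L$, the supremum of $|\mu|_\circ$ over all commands and all instants with $\gamma=\gamma_0$ is at least $\Phi(\gamma_0)$.*

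**Proof.** If $|\gamma(t)|\ge\gamma_L$, then $\Phi=\pi$ and the upper bound is trivial. Otherwise, apply (14) from the last instant before $t$ at which $|\gamma|=\gamma_L$. If there is no such instant, the monotonicity in Lemma 1 gives $|\mu(t)|_\circ=0$.

For the converse, we may assume by symmetry that $\gamma_0\ge0$. If $\gamma_0>\gamma_L$, circling at $\gamma_0$ drives $|\mu|_\circ$ to $\pi$. If $\gamma_0\le\gamma_L$, combine the two parts of Lemma 2 with $\tau=0$ and let $\varepsilon\to0$. ∎

### 5.3 Laws with preview

Define

$$
C(\lambda,\vartheta)=L\lambda+G_L(\vartheta),\qquad H_m(\lambda,\vartheta)=m\lambda+G_m(\vartheta)-2\bar G_m,
$$

and let $\mathcal M=\{m\in\mathbb R: L<m\le\tan\bar\gamma\}$. The function $C$ measures the correction available to the law, while $H_m$ bounds the drift that a command can produce.

The first condition on a margin $\delta\in(0,\pi]$ is

$$
\delta\le L\tau+\bar G_L. \tag{A}
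$$

When it holds, we put $\ell_\delta=\min\{\tau,\delta/L\}$ and let $\theta_\delta\in[0,\gamma_L]$ be the unique solution of $C(\ell_\delta,\theta_\delta)=\delta$. Both depend continuously on $\delta$, and $\theta_\delta>0$ implies $\ell_\delta=\tau$. The second condition is

$$
H_m(\ell_\delta,\theta_\delta)\le\delta\qquad\text{for all } m\in\mathcal M. \tag{B}
$$

The following bounds are proved in Appendix A.

**Lemma 3.** *Let (8) hold.*

*(a) Assume (A) and (B). If a piece of a command starts level, lasts $\lambda\le\ell_\delta$ and ends with $|\gamma|=\vartheta\le\theta_\delta$, its drift satisfies $|h|_\circ\le C(\lambda,\vartheta)$.*

*(b) Let $\lambda\ge0$ and $\vartheta\in[0,\gamma_L]$ satisfy $H_m(\lambda,\vartheta)>C(\lambda,\vartheta)$ for some $m\in\mathcal M$. For every sufficiently small $\varepsilon>0$, there is a piece of a command that starts level, lasts $\lambda$, avoids the vertical, ends with $\gamma=\vartheta$, and has drift $C(\lambda,\vartheta)+\varepsilon$.*

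**Theorem 3.** *Let $0<L<\tan\bar\gamma$, $\tau\in[0,\infty]$ and $\delta\in(0,\pi]$. A roll law with ratio $L$, preview $\tau$ and margin $\delta$ exists if and only if (A) and (B) hold. In that case, the margin is achieved by the relay law if $\tau=0$, and by the preview law with horizon $\ell_\delta$ if $\tau>0$.*

**Proof.** *Sufficiency.* For $\tau=0$, the claim follows from (A) and Theorem 2. Let $\tau>0$, and write $\ell=\ell_\delta$, $\theta=\theta_\delta$ and $\hat\mu=\hat\mu_\ell$.

By Lemma 3(a), a short excursion of duration $\lambda$ has $|h|_\circ\le L\lambda$. Rule 2 is therefore never clipped, and the excursion leaves $\mu$ unchanged modulo $2\pi$.

The same holds between any two level instants with no long excursion between them. Indeed, only finitely many of the intervening excursions reach the vertical. On the remaining intervals, $\mu$ is absolutely continuous, $\dot\mu=0$ at almost all level instants, and the integral of $\dot\mu$ over each excursion lies in $2\pi\mathbb Z$.

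It thus suffices to consider a bounded long excursion $(s,s')$ with $|\mu(s)|_\circ\le\pi-\delta$, and to prove the same bound at $s'$. We claim that

$$
|\hat\mu(s')|_\circ\le\pi-G_L(\theta). \tag{16}
$$

The right-hand side is nonnegative, since $G_L(\theta)\le\delta$. By rule 3, Lemma 1 applies to $\hat\mu$ on $[s+\ell,s']$. Put $\vartheta=|\gamma(s+\ell)|$. There are three cases.

- If $|\gamma|\ge\gamma_L$ somewhere on $[s+\ell,s']$, apply (14) from the last such instant. This gives $|\hat\mu(s')|_\circ\le\max\{0,\pi-\bar G_L\}$, which implies (16).
- If $|\gamma|<\gamma_L$ throughout and $\vartheta\ge\theta$, then (16) follows from (14) and $|\hat\mu(s+\ell)|_\circ\le\pi$.
- If $|\gamma|<\gamma_L$ throughout and $\vartheta<\theta$, use $\hat\mu(s+\ell)=\mu(s)+h$, where $h$ is the drift over $[s,s+\ell]$. Lemma 3(a) gives
$$
|\hat\mu(s+\ell)|_\circ-G_L(\vartheta)\le\pi-\delta+L\ell=\pi-G_L(\theta),
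$$
and (14) again yields (16).

The cancellation in rule 3 now gives

$$
|\mu(s')|_\circ=\max\{0,\ |\hat\mu(s')|_\circ-L\ell\}\le\pi-\delta .
$$

*Necessity of (A).* We may assume that $\tau<\infty$. Lemma 2 produces a level instant with $|\hat\mu_\tau|_\circ\ge\pi-\bar G_L-2\varepsilon$. Since $|\mu-\hat\mu_\tau|\le L\tau$ and $\varepsilon$ is arbitrary, (7) implies (A).

*Necessity of (B).* Suppose that a law has margin $\delta$ and that (B) fails. By continuity, there are $c\in(0,\delta)$ and $m\in\mathcal M$ such that $(\lambda,\vartheta)=(\ell_c,\theta_c)$ satisfies

$$
H_m(\lambda,\vartheta)>c=C(\lambda,\vartheta).
$$

Take the piece from Lemma 3(b), with $\varepsilon<\delta-c$. Append an $L$-arc from $\vartheta$ to $0$ with $b\ge0$. By equality in (12), this arc has drift $LT_L(\vartheta)-G_L(\vartheta)$. The combined maneuver lasts $P=\lambda+T_L(\vartheta)$ and has drift $LP+\varepsilon$.

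Repeat the maneuver indefinitely, rotating each copy about the vertical so that the copies join. Let $\mu$ be the real lift with $\mu(0)=0$, and put $\mu_j=\mu(jP)$. Then $\mu_{j+1}\ge\mu_j+\varepsilon$. By (7), no $\mu_j$ lies in $(\pi-\delta,\pi+\delta)$. Hence, for some $j$,

$$
\mu_j\le\pi-\delta,\qquad\mu_{j+1}\ge\pi+\delta. \tag{17}
$$

If $\vartheta=0$, then $LP=c$ and $\mu_{j+1}-\mu_j\le2c+\varepsilon<2\delta$, which contradicts (17).

If $\vartheta>0$, then $\lambda=\tau$, and (17) gives

$$
\hat\mu_\tau(jP+\tau)=\mu_j+c+\varepsilon<\pi,\qquad \hat\mu_\tau\big((j+1)P\big)\ge\mu_{j+1}-L\tau>\pi .
$$

Thus $\hat\mu_\tau=\pi$ at some instant of the appended arc, where $0\le\gamma\le\vartheta$. Apply Lemma 2(b) from that instant with $\gamma_0=0$. The modified command has a level instant at which

$$
|\mu|_\circ\ge\pi-G_L(\vartheta)-\varepsilon-L\tau=\pi-c-\varepsilon>\pi-\delta .
$$

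This contradicts (7). ∎

### 5.4 Explicit values

Let $V(L,\tau)$ be the smallest achievable worst-case value of $|\mu|_\circ$ at level instants. Let $L^*(\tau)$ be the smallest ratio that admits an upright law.

**Corollary 1.** *The following hold, where the formulas for $V$ assume (8).*

*(a) Without preview,*

$$
V(L,0)=\frac\pi2\max\big\{0,\ 3-\sqrt{1+L^2}\big\},\qquad L^*(0)=\min\{\tan\bar\gamma,\ 2\sqrt2\}.
$$

*(b) With full preview and $\alpha=\min\{2\gamma_L,\bar\gamma\}$,*

$$
V(L,\infty)=\pi\max\Big\{0,\ \frac{\sin\alpha-L}{\sin\alpha-L\cos\alpha}\Big\},\qquad L^*(\infty)=\sin\bar\gamma .
$$

*An upright law of ratio $\sin\bar\gamma$ exists if and only if $\tau\ge\pi/\sin\bar\gamma$.*

*(c) For $\bar\gamma=\pi/2$ and $0\le\tau\le\pi$, the ratio $L^*(\tau)$ is the unique root of*

$$
L\tau+G_L\big(\min\{\pi-\tau,\pi/2\}\big)=\pi. \tag{18}
$$

*In particular, $L^*(\tau)=4\pi/\big(3\tau+\sqrt{\tau^2+2\pi^2}\big)$ for $\tau\le\pi/2$.*

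**Proof.** Part (a) follows from Theorem 2 and Section 4.1.

For $\tau=\infty$, we have $\ell_\delta=\delta/L$ and $\theta_\delta=0$. With $m=\tan x$, condition (B) becomes

$$
\delta\le\pi L\,\frac{1-\cos x}{\sin x-L\cos x}\qquad\text{for all } x\in(\gamma_L,\bar\gamma],
$$

where $x=\pi/2$ is included by continuity. The derivative of the fraction has the sign of $\tan(x/2)-L$, so its minimum is at $x=\alpha$. This gives $V(L,\infty)$, which vanishes exactly when $L\ge\sin\bar\gamma$.

Now let $\delta=\pi$ and let $\tau$ be arbitrary. Condition (B) reads $\ell_\pi+G_m(\theta_\pi)/m\le\pi\sqrt{1+m^2}/m$. The left-hand side is nondecreasing in $m$, and the right-hand side is decreasing. Hence (B) is equivalent to

$$
\ell_\pi+\int_0^{\theta_\pi}\sqrt{1-\tan^2s\,\cot^2\bar\gamma}\;{\rm d}s\le\frac{\pi}{\sin\bar\gamma}. \tag{19}
$$

For $L=\sin\bar\gamma$, the right-hand side equals $\ell_\pi+G_L(\theta_\pi)/L$. Since $L<\tan\bar\gamma$, inequality (19) then holds exactly when $\theta_\pi=0$, that is, when $\tau\ge\pi/L$. This completes (b).

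For $\bar\gamma=\pi/2$, inequality (19) is $\ell_\pi+\theta_\pi\le\pi$. Let $\tau\le\pi$. If $L\tau\ge\pi$, both (A) and (19) hold. Otherwise, they hold exactly when $G_L(\theta)=\pi-L\tau$ has a solution $\theta\le\min\{\gamma_L,\pi-\tau\}$. In both cases, the criterion is that the left-hand side of (18) is at least $\pi$. That expression increases continuously and strictly from $0$ to $\infty$ with $L$. For $\tau\le\pi/2$, it equals $L\tau+\bar G_L$, and (18) reduces to a quadratic equation. ∎

## 6. Examples

The numbers in this section are evaluations of the formulas above.

First, consider the spiral $(\xi,\,40\cos\omega_p\xi,\,20\sin\omega_p\xi)$ of Matouš et al. (2022b). We take $\omega_p=\pi/100$, reading the printed value $100/\pi$ as a misprint. By Stokes' theorem, the drift per turn, $\oint\sin\gamma\,{\rm d}\psi$, equals up to sign the solid angle enclosed by the tangent. With $a_1=2\pi/5$ and $a_2=\pi/5$, this angle is

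$$
a_1a_2\int_0^{2\pi}\frac{{\rm d}x}{g(x)\big(1+g(x)\big)}\approx1.51,\qquad g(x)=\sqrt{1+a_1^2\sin^2x+a_2^2\cos^2x}.
$$

Apart from the sideslip term in (6), the minimum-norm reference of a vehicle on this spiral therefore rolls by about $86^\circ$ per turn. After two turns, it is almost upside down.

Next, consider all commands with the slope limit of this spiral, $\bar\gamma=\arctan(\pi/5)\approx32.1^\circ$. The optimal worst-case bank angles at level instants are:

| $L$ | Continuous | Causal | Full preview |
|---|---|---|---|
| $0.50$ | $180^\circ$ | $169^\circ$ | $53^\circ$ |
| $0.55$ | $180^\circ$ | $167^\circ$ | $0^\circ$ |
| $0.63$ | $0^\circ$ | $0^\circ$ | $0^\circ$ |

At this moderate slope, an arbitrarily small shortfall below $L=\tan\bar\gamma$ lets some command nearly invert every causal reference. With full preview, the guarantee degrades gradually.

Finally, let the slope be unrestricted. Equation (18) gives:

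| $\tau$ | $0$ | $\pi/4$ | $\pi/2$ | $3\pi/4$ | $\ge\pi$ |
|---|---|---|---|---|---|
| $L^*(\tau)$ | $2\sqrt2$ | $1.83$ | $4/3$ | $1.04$ | $1$ |

In this case, $V(L,\infty)=\pi(1-L^2)/(1+L^2)$ for $L\le1$. Keeping the bank angle within $90^\circ$ at level instants thus takes $L=1/\sqrt3$ with full preview and $L=\sqrt3$ without it.

## 7. Conclusions and Future Work

We have determined the exact trade-off between roll rate, slope, preview and bank angle at level instants for singularity-free attitude references. The optimal laws add one term along the velocity to the minimum-norm angular velocity. For axisymmetric hulls under exact tracking, this term leaves the motion of the formation unchanged.

The analysis bounds roll rate and does not model torque limits or low-level tracking errors. The lower bounds range over all commands allowed by Assumption 2, so a particular path may need less. With preview, the guarantee concerns level instants only. Torque limits, and the effect of rolling on the sway and heave dynamics of non-axisymmetric hulls, remain to be studied.

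## References

Artstein, Z. (1982). Linear systems with delayed controls: A reduction. *IEEE Transactions on Automatic Control*, 27(4), 869–879.

Başar, T. and Olsder, G.J. (1982). *Dynamic Noncooperative Game Theory*, Chapter 8. Academic Press.

Bhat, S.P. and Bernstein, D.S. (2000). A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 39(1), 63–70.

Bishop, R.L. (1975). There is more than one way to frame a curve. *American Mathematical Monthly*, 82(3), 246–251.

Breakwell, J.V. (1977). Lecture notes. In P. Hagedorn, H.W. Knobloch and G.J. Olsder (eds.), *Differential Games and Applications*, 70–95. Springer.

Coates, E.M. and Fossen, T.I. (2025). A spherical amplitude-phase formulation for 3-D adaptive line-of-sight (ALOS) guidance with USGES stability guarantees. arXiv:2505.08344.

Farouki, R.T. and Moon, H.P. (2018). Rational frames of minimal twist along space curves under specified boundary conditions. *Advances in Computational Mathematics*, 44.

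Filippov, A.F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Fossen, T.I. and Aguiar, A.P. (2024). A uniform semiglobal exponential stable adaptive line-of-sight (ALOS) guidance law for 3-D path following. *Automatica*, 163, 111556.

Matouš, J., Pettersen, K.Y. and Paliotta, C. (2022a). Formation path following control of underactuated AUVs. *European Control Conference*. Extended version: arXiv:2111.03455.

Matouš, J., Pettersen, K.Y., Varagnolo, D. and Paliotta, C. (2022b). Singularity-free formation path following of underactuated AUVs: Extended version. arXiv:2210.14646. Conference version: *IFAC-PapersOnLine*, 56(2), 6731–6738, 2023.

Mossman, C., Bartels, R.H. and Samavati, F.F. (2023). Balancing rotation minimizing frames with additional objectives. *Computer Graphics Forum*, 42(7).

Von Moll, A. and Pachter, M. (2024). Complete solution of the Lady in the Lake scenario. arXiv:2401.14994.

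## Appendix A

The drift is a signed spherical area, so Lemma 3 is a variant of Dido's classical problem, with a slope constraint and an endpoint off the equator. We prove it directly.

### A.1 Upper bound on the drift

For Lemma 3(a), let $m$ be the maximum of $|\tan\gamma|$ on the piece. If $m\le L$, then (4) gives $|h|\le L\lambda\le C(\lambda,\vartheta)$.

Suppose that $L<m<\infty$, so that $m\in\mathcal M$. Along the piece, $G_m(\gamma)$ starts at $0$, reaches $\bar G_m$ and ends at $G_m(\vartheta)$. Its total variation is at least $2\bar G_m-G_m(\vartheta)$. Integrating (12) gives $|h|\le H_m(\lambda,\vartheta)$. The difference

$$
H_m(\lambda,\vartheta)-C(\lambda,\vartheta)=(m-L)\lambda+G_m(\vartheta)-G_L(\vartheta)-2\bar G_m
$$

is nondecreasing in both $\lambda$ and $\vartheta$. By (B), it is nonpositive at $(\ell_\delta,\theta_\delta)$. Hence $|h|\le C(\lambda,\vartheta)$.

Finally, suppose that the piece reaches the vertical. Then $\bar\gamma=\pi/2$, and $|\dot\gamma|\le1$ implies $\lambda+\vartheta\ge\pi$. Since $\theta_\delta<\pi/2$, we have

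$$
H_m(\ell_\delta,\theta_\delta)=m(\ell_\delta+\theta_\delta-\pi)+\pi+O(1/m)\qquad\text{as } m\to\infty .
$$

Here $\ell_\delta+\theta_\delta\ge\lambda+\vartheta\ge\pi$, so (B) forces $\ell_\delta+\theta_\delta=\pi$ and $\delta=\pi$. It follows that $(\lambda,\vartheta)=(\ell_\delta,\theta_\delta)$ and $C(\lambda,\vartheta)=\pi\ge|h|_\circ$. ∎

### A.2 Commands with prescribed drift

For Lemma 3(b), put $c=C(\lambda,\vartheta)$ and $f(m)=H_m(\lambda,\vartheta)$, and choose $m_0\in\mathcal M$ with $f(m_0)>c$. The function $f$ is continuous on $[L,m_0]$. It is differentiable for $m>L$, because $\tan\vartheta\le L$. Since $f(L)=c-2\bar G_L<c$, its maximum over $[L,m_0]$ is attained at some $m>L$. At that point, $f(m)>c$ and, by (11) and (13),

$$
0\le f'(m)=\lambda+T_m(\vartheta)-2T_m(\gamma_m).
$$

Follow an $m$-arc from $0$ to $\gamma_m$, circle at $\gamma_m$ with $b=1$ for the time $f'(m)$, and follow an $m$-arc from $\gamma_m$ to $\vartheta$. Take $b\ge0$ throughout. The piece lasts exactly $\lambda$, respects the slope limit and avoids the vertical. Equality holds in (12) with $d\ge0$, so the drift is $f(m)$.

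Now reverse the sign of $b$ after a variable instant. This leaves $\gamma$ unchanged and varies the drift continuously over $[-f(m),f(m)]$. In particular, every value $c+\varepsilon$ with $0<\varepsilon\le f(m)-c$ occurs. ∎
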